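\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,mdframed,xcolor}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{mdresult}{Result}
\newenvironment{result}{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\Awake}{\mathsf{Awake}}
\newcommand{\Asleep}{\mathsf{Asleep}}
\newcommand{\SubG}{\mathsf{SubG}}
\newcommand{\Bdd}{\mathsf{Bdd}}

\title{Online Learning with Expiring Arms:\\ The Minimax Regret of Stochastic Sleeping Bandits}
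\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic \emph{sleeping} multi-armed bandits. There are $K$ arms with fixed reward distributions, and in each of $T$ rounds an adaptive adversary decides which arms are available. The worst-case regret was known to lie between $\Omega(\sqrt{KT})$ and $O(\sqrt{KT\log T})$. We close this gap and find the leading constant. If at most $A$ arms are awake in each round, the minimax regret is $\Theta(\min\{T,\sqrt{KT\ln A}\})$. When $A$ and $T/(K\ln A)$ grow, it is $(1+o(1))\sqrt{8KT\ln A}$ for $1$-sub-Gaussian rewards and $(1+o(1))\sqrt{2KT\ln A}$ for rewards in $[0,1]$. The same formulas hold if fewer than $A$ arms are \emph{asleep} in each round. The lower bound only needs arms that expire after a known number of pulls. The upper bound is attained by one algorithm that knows neither $A$ nor $T$. We also determine the minimax regret of sleeping combinatorial semi-bandits, again with its leading constant.
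\end{abstract}

\section{Introduction}
\label{sec:intro}

In the stochastic multi-armed bandit problem \cite{Rob52}, a learner repeatedly pulls one of $K$ arms with unknown reward distributions and competes with the best arm. The worst-case regret over $T\ge K$ rounds is well understood. Every learner suffers $\Omega(\sqrt{KT})$ \cite{ACFS02}. The UCB algorithm \cite{ACF02} achieves $O(\sqrt{KT\log T})$, and Audibert and Bubeck \cite{AB09} removed the logarithm with their algorithm MOSS.

These results assume that every arm can be pulled at every time. In applications, advertisements exhaust their budgets, products sell out, and workers become busy. Kleinberg, Niculescu-Mizil and Sharma \cite{KNS10} modeled this by \emph{sleeping bandits}, where an adversary reveals a set of awake arms in each round and the learner competes with the best awake arm. The \emph{mortal bandits} of Chakrabarti, Kumar, Radlinski and Upfal \cite{CKRU08}, where an arm that leaves never returns, are an important special case.

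For stochastic rewards, \cite{KNS10} gave essentially matching gap-dependent bounds, using UCB on the awake arms. Later work analyzed Thompson sampling \cite{CGJ17} and combinatorial actions \cite{LLJ19}. To our knowledge, however, the worst-case regret has not been determined. The standard analysis of UCB gives $O(\sqrt{KT\log T})$, and the lower bound is the $\Omega(\sqrt{KT})$ inherited from ordinary bandits. This leaves the following question.
\begin{quote}
What is the minimax regret of stochastic sleeping bandits? In particular, can the logarithm be removed, as it can when all arms are awake?
\end{quote}

\paragraph{Availability that reacts to the learner.}
We let the awake set depend on the past. The examples above require this, since an advertisement runs out of budget \emph{because} it was shown. The $O(\sqrt{KT\log T})$ bound for UCB holds in this generality. If the awake sets are instead fixed before the game, the usual analysis of MOSS gives $O(\sqrt{KT})$ (see Remark~\ref{rem:oblivious}). That analysis needs the best awake arm to be independent of the learner's estimation errors. This fails when arms expire through use, because the good arms that remain are the ones the learner has underestimated.

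\subsection{Our contributions}
\label{subsec:contributions}

We determine the minimax regret for every number of arms and every horizon. We also determine how it improves when few arms are awake, or when few arms are asleep. In both cases the restriction is described by a parameter $A\le K$, and $A=K$ is the unrestricted problem. Table~\ref{tab:results} summarizes the bounds.

\paragraph{The lower bound.}
A logarithmic factor is necessary, even for a very simple availability rule.

\begin{result}[Informal statement of Theorem~\ref{thm:lower}]
Suppose that at most $A$ arms are awake in each round, or that fewer than $A$ arms are asleep in each round. With Gaussian rewards of unit variance, every learner has worst-case regret at least $(1-o(1))\sqrt{8KT\ln A}$ as $A$ and $T/(K\ln A)$ grow.
\end{result}

For $A=K$, all arms in the hard instance start awake, and each expires after the same known number of pulls. The adversary never looks at the means or at the rewards.

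\paragraph{A matching algorithm.}
Our algorithm is UCB with a confidence level set by the size of the current awake set, together with a random boost given to one awake arm in each round.

\begin{result}[Informal statement of Theorems~\ref{thm:upper} and~\ref{thm:minimax}]
For $1$-sub-Gaussian rewards with means in $[0,1]$, all $2\le A\le K$ and all $T$, the minimax regret under either restriction is
\[
\int_0^T\min\Big\{1,\sqrt{\frac{2K\ln A}{t}}\Big\}\,dt\ \pm\ O(\sqrt{KT}).
\]
One algorithm, which knows neither $A$ nor $T$, attains this bound. Its regret is at most $\sqrt{8KT\ln A}+28\sqrt{KT}$.
\end{result}

The additive error has the order of the regret of ordinary bandits. In particular, the regret is $O(\sqrt{KT})$ if a bounded number of arms is awake in each round, however adaptively they are chosen.

\paragraph{Semi-bandits.}
We then let the learner pull a set of at most $m$ arms from a family that changes in every round.

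\begin{result}[Informal statement of Theorem~\ref{thm:semi}]
The minimax regret of stochastic sleeping semi-bandits is $(1+o(1))\sqrt{8mKT\ln(K/m)}$ as $K/m$ and $mT/(K\ln(K/m))$ grow.
\end{result}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}l|c|c|c@{}}
\toprule
Setting & Classical lower bound & UCB analysis & Minimax regret (this paper)\\ \midrule
Unrestricted & $\Omega(\sqrt{KT})$ & $O(\sqrt{KT\log T})$ & $(1+o(1))\sqrt{8KT\ln K}$\\
At most $A$ awake & $\Omega(\sqrt{KT})$ & $O(\sqrt{KT\log T})$ & $(1+o(1))\sqrt{8KT\ln A}$\\
Fewer than $A$ asleep & $\Omega(\sqrt{KT})$ & $O(\sqrt{KT\log T})$ & $(1+o(1))\sqrt{8KT\ln A}$\\
Semi-bandits & $\Omega(\sqrt{mKT})$ & $O(\sqrt{mKT\log T})$ & $(1+o(1))\sqrt{8mKT\ln(K/m)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case regret for $1$-sub-Gaussian rewards and long horizons.}
\label{tab:results}
\end{table}

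\paragraph{Our techniques.}
The lower bound hides a few good arms among many identical decoys. A good arm that the learner finds is soon used up, so the regret keeps growing until \emph{all} good arms are found. After $t$ rounds, an average decoy has been pulled at most $t/K$ times. An arm that is better by $\Delta$ therefore passes for a decoy with probability about $\exp(-t\Delta^2/2K)$. Among nearly $A$ such arms, one should stay hidden as long as $\Delta\le\sqrt{2K\ln A/t}$. A single gap gives only half of the optimal constant. We plant a descending ladder of gaps, so that the bound is tight at almost all times simultaneously.

Two ideas here have appeared before. The logarithmic cost of finding all members of a sparse set is known in adaptive sensing. Malloy and Nowak \cite{MN14} proved it for coordinate-wise procedures, and Castro \cite{Cas14} proved it for the expected number of errors of general procedures. Descending means whose top keeps expiring were used by Braverman, Wang, Wang and Zhou \cite{BWWZ26} to prove memory lower bounds for sliding-window bandits. We need a hidden arm to survive with probability close to one, against every learner, at each level of the ladder. Lemma~\ref{lem:survival} proves this by comparing the event that no such arm survives with the event that exactly one does.

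For the upper bound, we can only afford confidence intervals that fail with probability about $1/A$. When $K\gg A$, many arms are underestimated, and the adversary can keep offering one of them. The random boost ensures that such an arm is pulled again after a waiting time proportional to the number of awake arms. The factor $A$ in the waiting time then cancels the failure probability. Bounding this wait by the inverse probability of optimism is due to Agrawal and Goyal \cite{AG13}. Random confidence widths appear in \cite{VMDK20}, and randomizing only about one arm per round appears in \cite{JYXX23}.

\paragraph{Additional related work.}
Logarithmic factors are necessary in linear bandits with changing action sets \cite{LWZ19}. Sleeping bandits are the special case in which all actions are basis vectors, and that lower bound does not apply to them. Sleeping and dying arms have also been studied with \emph{adversarial} rewards \cite{KNS10,SAM19,SGV20,NM24}, where the benchmarks and rates are different. For stochastic semi-bandits with a fixed family of actions, see \cite{KWAS15}.

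\section{Problem Definition and Preliminaries}
\label{sec:prelim}

We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants, which may change between statements. A variable $X$ with mean $\mu$ is $\sigma$-sub-Gaussian if $\E e^{\theta(X-\mu)}\le e^{\sigma^2\theta^2/2}$ for all real $\theta$.

\begin{definition}[Stochastic sleeping bandits]
There are $K\ge2$ arms, and arm $i$ has an unknown reward distribution with mean $\mu_i\in[0,1]$. In round $t\in[T]$, an adversary reveals a nonempty set $S_t\subseteq[K]$ of \emph{awake} arms. This set may depend on the distributions and on all earlier rounds. The learner pulls an arm $I_t\in S_t$ and observes a fresh sample from its distribution. The \emph{regret} is
\[
R_T=\E\sum_{t=1}^T\Big(\max_{i\in S_t}\mu_i-\mu_{I_t}\Big).
\]
\end{definition}

\begin{remark}
As usual for sleeping bandits, the benchmark is evaluated on the sets $S_t$ that actually occur. We do not consider policy regret, which compares with the sets that another learner would have faced.
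\end{remark}

\begin{definition}[Classes of adversaries and rewards]
For an integer $1\le A\le K$, the class $\Awake(A)$ consists of the adversaries with $|S_t|\le A$ in every round. The class $\Asleep(A)$ consists of those with $K-|S_t|<A$ in every round. The reward class $\SubG$ consists of the $1$-sub-Gaussian distributions with mean in $[0,1]$. The class $\Bdd$ consists of the distributions on $[0,1]$, which are $\frac12$-sub-Gaussian. For a given class of adversaries, the \emph{minimax regrets} $R^*_{\SubG}$ and $R^*_{\Bdd}$ are the infimum over randomized learners of the supremum of $R_T$ over instances and adversaries.
\end{definition}

Our bounds are stated in terms of
\begin{equation}\label{eq:phi}
\Phi_\sigma(K,T,A)=\int_0^T\min\Big\{1,\sigma\sqrt{\frac{2K\ln A}{t}}\Big\}dt
=\begin{cases}T&\text{if }T\le2\sigma^2K\ln A,\\ \sigma\sqrt{8KT\ln A}-2\sigma^2K\ln A&\text{otherwise.}\end{cases}
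\end{equation}
The standard tools that we use are collected in Appendix~\ref{app:prelim}.

\section{A Lower Bound for Bandits with Expiring Arms}
\label{sec:lower}

We treat Gaussian and Bernoulli rewards together.

\begin{definition}[Ladder]
A \emph{ladder} consists of a distribution $P$, distributions $(Q_y)_{y>0}$ that are mutually absolutely continuous with $P$, and a positive function $g$, such that:
\begin{enumerate}
\item the mean of $Q_y$ exceeds the mean of $P$ by $g(y)$;
\item $\KL(P\|Q_y)\le y$ and $\mathrm{Var}_P\big(\ln\frac{dQ_y}{dP}\big)\le3y$;
\item $g(y)$ is nondecreasing and $g(y)/\sqrt y$ is nonincreasing.
\end{enumerate}
\end{definition}

The \emph{Gaussian ladder} has $P=N(0,1)$, $Q_y=N(g(y),1)$ and $g(y)=\min\{1,\sqrt{2y}\}$. Its divergence is $g^2/2\le y$ and its variance is $g^2\le 2y$. The \emph{Bernoulli ladder} has
\[
P=\mathrm{Ber}(\tfrac12),\qquad Q_y=\mathrm{Ber}(\tfrac12+g(y)),\qquad g(y)=\min\big\{\tfrac14,\tfrac12\sqrt{1-e^{-2y}}\big\}.
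\]
Its divergence is $-\frac12\ln(1-4g^2)\le y$. Its variance is $\mathrm{artanh}(2g)^2\le(2.2g)^2\le3y$, because $\mathrm{artanh}(x)\le1.1x$ on $[0,\frac12]$ and $g^2\le y/2$. The third condition holds since $(1-e^{-2y})/y$ is decreasing.

\begin{theorem}
\label{thm:lower}
There are absolute constants $A_0$ and $C$ such that the following holds for every ladder and all $A_0\le A\le K\le T$. Each of the classes $\Awake(A)$ and $\Asleep(A)$ contains an adversary against which every learner has
\[
R_T\ \ge\ \Big(1-C\frac{\ln\ln A}{\ln A}\Big)\int_0^Tg\Big(\frac{K\ln A}{t}\Big)dt
\]
on some instance whose distributions belong to the ladder. The adversary depends only on the round number and on the learner's past pulls, and each arm is awake during a single interval of rounds.
\end{theorem}

We first analyze one block of $k$ arms that is played for $\tau$ rounds. Fix integers $r,D,k,\tau$ with
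\begin{equation}\label{eq:params}
r\ge80,\qquad D>r^4,\qquad k\ge rD,\qquad\tau\ge k,
\end{equation}
and define
\[
h=\Big(1-\frac2r\Big)\ln\frac D{r^4},\qquad\rho=\frac D{kr^3},\qquad x_j=\frac{j\tau}{r^2},\qquad y_j=\frac{kh}{x_j}\qquad(j\in[r^2]).
\]

\begin{mdframed}
\textbf{$\textsc{Budget}(k,\tau,D,r)$: a hard distribution with $k$ expiring arms}
\begin{enumerate}
\item Each arm $i$ independently draws a type $\theta_i$. It equals each $j\in[r^2]$ with probability $\rho$, and it equals $0$ otherwise.
\item Arms of type $0$, the \emph{decoys}, have distribution $P$. Arms of type $j\geq1$ have distribution $Q_{y_j}$.
\item All arms start awake. An arm expires for good after $B=\lceil\tau/D\rceil$ pulls.
\end{enumerate}
\end{mdframed}

At most $D<k$ arms expire in $\tau$ rounds, so the awake set is never empty. The main step is to show that type $j$ survives until time $x_j$.

\begin{lemma}
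\label{lem:survival}
Fix a learner, a type $j\in[r^2]$ and an integer $t\le x_j$. On $\textsc{Budget}(k,\tau,D,r)$, with probability at least $1-71/r$, some arm of type $j$ is still awake after $t$ rounds.
\end{lemma}

\begin{proof}
Let $X_s$ be the reward in round $s$, and let
\[
\Lambda_i=\prod_{s\le t:\,I_s=i}\frac{dQ_{y_j}}{dP}(X_s).
\]
Let $\mathcal D$ be the set of decoys, and let $\mathcal W\subseteq\mathcal D$ be the decoys that are awake after $t$ rounds. Let $\mathcal E$ be the event that no arm of type $j$ is awake at that time.

\emph{Step 1: a change of measure.} Let $\mathcal H_i$ be the event that, after $t$ rounds, arm $i$ is awake and no arm other than $i$ is both awake and of type $j$. This event is determined by the history and by the types of the other arms. The awake sets depend only on the pulls. Hence, given the other types, the law of the history under $\theta_i=j$ has density $\Lambda_i$ with respect to its law under $\theta_i=0$. It follows that
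\[
\Pr(\mathcal H_i,\ \theta_i=j)=\rho\,\E[\ind_{\mathcal H_i}\Lambda_i\mid\theta_i=0]\ \ge\ \rho\,\E[\ind_{\mathcal H_i}\ind\{\theta_i=0\}\Lambda_i]=\rho\,\E[\ind_{\mathcal E}\ind\{i\in\mathcal W\}\Lambda_i].
\]
The event on the left says that $i$ is the only awake arm of type $j$. These events are disjoint, so
\begin{equation}\label{eq:com}
\rho\,\E\Big[\ind_{\mathcal E}\sum_{i\in\mathcal W}\Lambda_i\Big]\le1.
\end{equation}

\emph{Step 2: a typical event.} Let $\mathcal T$ be the event that all of the following hold:
\[
\text{(a) }\ |\mathcal D|\ge k-D,\qquad\text{(b) }\ \sum_{i\in\mathcal D}\ln\Lambda_i\ge-kh-\frac k4,\qquad\text{(c) }\ \sum_{i\in\mathcal D}\Lambda_i\le\frac{kr}{16}.
\]
The expected number of arms that are not decoys is $k\rho r^2=D/r$. By Markov's inequality, (a) fails with probability at most $1/r$.

For (b) and (c), condition on all the types. Each pull of a decoy adds to $\sum_{i\in\mathcal D}\ln\Lambda_i$ a term with conditional mean at least $-y_j$ and conditional variance at most $3y_j$. Since $ty_j\le kh$, this sum is at least $-kh$ plus a centered martingale with variance at most $3kh$. By Chebyshev's inequality, (b) fails with probability at most $48h/k\le48/r$, where we used $h\le D\le k/r$.

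For a decoy $i$, the likelihood ratio is a martingale, so $\E\Lambda_i=1$. By Markov's inequality, (c) fails with probability at most $16/r$. Altogether, $\Pr(\mathcal T)\ge1-65/r$.

\emph{Step 3: the sum in \eqref{eq:com} is large on $\mathcal T$.} At most $D$ decoys have expired. By the inequality $\ln x\le\sqrt x$, Cauchy--Schwarz and (c),
\[
\sum_{i\in\mathcal D\setminus\mathcal W}\ln\Lambda_i\le\sqrt{D\cdot\frac{kr}{16}}\le\frac k4.
\]
With (b), this gives $\sum_{i\in\mathcal W}\ln\Lambda_i\ge-kh-k/2$. By (a), we have $|\mathcal W|\ge k-2D\ge(1-2/r)k\ge k/2$. The inequality of arithmetic and geometric means now yields
\[
\sum_{i\in\mathcal W}\Lambda_i\ \ge\ \frac k2\exp\Big(-\frac h{1-2/r}-1\Big)=\frac{kr^4}{2eD}=\frac r{2e\rho}.
\]
By \eqref{eq:com}, $\Pr(\mathcal E\cap\mathcal T)\le2e/r\le 6/r$. Therefore $\Pr(\mathcal E)\le71/r$.
\end{proof}

\begin{lemma}
\label{lem:block}
Every learner has expected regret at least $(1-76/r)\int_0^\tau g(kh/x)\,dx$ on $\textsc{Budget}(k,\tau,D,r)$.
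\end{lemma}

\begin{proof}
Let $G(x)=g(kh/x)$ and $\Gamma=\int_0^\tau G(x)\,dx$. The function $G$ is nonincreasing, and $\sqrt x\,G(x)$ is nondecreasing. We measure all means relative to the mean of $P$. Thus all means are nonnegative, and type $j$ has mean $G(x_j)$.

For a round $t\le\tau$, take the least $j$ with $x_j\ge t$. Then $x_j\le t+\tau/r^2$. By Lemma~\ref{lem:survival}, the best awake mean in round $t$ has expectation at least $(1-71/r)G(t+\tau/r^2)$. Since $\tau\ge r^2$,
\[
\sum_{t=1}^\tau G\Big(t+\frac\tau{r^2}\Big)\ \ge\ \int_{2\tau/r^2}^\tau G(x)\,dx\ \ge\ \Gamma-\int_0^{2\tau/r^2}G(\tau)\sqrt{\frac\tau x}\,dx=\Gamma-\frac{2\sqrt2}r\,\tau G(\tau)\ \ge\ \Big(1-\frac3r\Big)\Gamma.
\]
So the benchmark has expectation at least $(1-74/r)\Gamma$.

The learner pulls each arm at most $B\le2\tau/D$ times. Its expected total reward is therefore at most
\[
Bk\rho\sum_{j=1}^{r^2}G(x_j)\ \le\ \frac{2\tau}D\cdot\frac D{r^3}\cdot\frac{r^2}\tau\,\Gamma=\frac{2\Gamma}r.
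\]
Subtracting proves the lemma.
\end{proof}

\begin{proof}[\textbf{Finalizing the proof of Theorem~\ref{thm:lower}}]
Let $\lambda=\ln A$, $r=\lceil\lambda\rceil$ and $D=\lfloor A/(3r)\rfloor$. If $A_0$ is large enough, then $r\ge80$, $D>r^4$ and $\lambda-O(\ln\lambda)\le h\le\lambda$.

For $\Asleep(A)$, use one block that contains all $K$ arms. At most $D<A$ arms are ever asleep. For $\Awake(A)$, split the arms as evenly as possible into $\lceil K/A\rceil\le2K/A$ blocks, and play the blocks one after another. Each block then has between $A/3$ and $A$ arms. In both cases, every block has $k\ge rD$ arms.

Give a block of $k$ arms $\tau\in\{\lfloor Tk/K\rfloor,\lceil Tk/K\rceil\}$ rounds, with the choices made so that the total is $T$. Since $T\ge K$, we have $\tau\ge k$ and $\tau\ge(1-1/r)Tk/K$. In particular, \eqref{eq:params} holds. Draw the blocks independently from $\textsc{Budget}(k,\tau,D,r)$.

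The history before a block is independent of the types in that block, so Lemma~\ref{lem:block} applies to each block. Since its integrand is nonincreasing, a block of $k$ arms contributes at least
\[
\Big(1-\frac{77}r\Big)\int_0^{Tk/K}g\Big(\frac{kh}x\Big)dx=\Big(1-\frac{77}r\Big)\frac kK\int_0^Tg\Big(\frac{Kh}t\Big)dt.
\]
Sum over the blocks and use $g(Kh/t)\ge\sqrt{h/\lambda}\;g(K\lambda/t)$. This proves the bound on average over the types, and hence for some instance.
\end{proof}

\section{An Optimal Algorithm for Sleeping Bandits}
\label{sec:upper}

We now match Theorem~\ref{thm:lower} for both classes of adversaries and all values of $A$ at once.

\subsection{UCB with one random boost}

\begin{theorem}
\label{thm:upper}
Suppose that the rewards are $\sigma$-sub-Gaussian with $0<\sigma\le1$. For all $T\ge1$, all $1\le A\le K$ and every adversary in $\Awake(A)$ or $\Asleep(A)$, Algorithm~\ref{alg:boost} satisfies
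\[
R_T\le\Phi_\sigma(K,T,A)+28\sqrt{KT}.
\]
\end{theorem}

Let $N_i(t)$ be the number of pulls of arm $i$ before round $t$, and let $\hmu_{i,N}$ be the average of its first $N$ rewards.

\begin{algorithm}[h]
\caption{$\textsc{BoostUCB}$}
\label{alg:boost}
\KwIn{The number of arms $K$ and the noise level $\sigma$.}
\For{each round $t$, with awake set $S_t$}{
  \eIf{some $i\in S_t$ has $N_i(t)=0$}{
    Pull such an arm\;
  }{
    $a_t\gets\min\{|S_t|,\ K-|S_t|+1\}$ and $b_t\gets\lceil\sqrt{2\ln a_t}\,\rceil+1$\;
    Draw $J_t$ uniformly from $S_t$, and independently draw $Z_t\sim\mathrm{Exp}(1)$\;
    Pull an arm $i\in S_t$ that maximizes $\displaystyle\hmu_{i,N_i(t)}+\sigma\,\frac{b_t+Z_t\ind\{i=J_t\}}{\sqrt{N_i(t)}}$\;
  }
}
\end{algorithm}

The confidence widths of the pulled arms add up to $\Phi_\sigma+O(\sqrt{KT})$. The main task is to bound the cost of underestimating the best awake arm. This cost is proportional to the product of three quantities: the number of arms that can be the best awake arm, the waiting time for a boost, and the probability of an underestimate. Under $\Awake(A)$ these are about $K$, $A$ and $1/A$. Under $\Asleep(A)$ they are about $A$, $K$ and $1/A$. In both cases the product is $K$, as for ordinary bandits. The proof is in Appendix~\ref{app:upper}.

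\subsection{The minimax regret}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together answer the question of Section~\ref{sec:intro}. The remaining calculations are in Appendix~\ref{app:minimax}.

\begin{theorem}
\label{thm:minimax}
For all $2\le A\le K$ and $T\ge1$, and for each of the classes $\Awake(A)$ and $\Asleep(A)$:
\begin{enumerate}
\item $\big|R^*_{\SubG}-\Phi_1(K,T,A)\big|\le C\sqrt{KT}$;
\item $\sqrt{2KT\ln A}-C\big(\sqrt{KT}+K\ln A\big)\le R^*_{\Bdd}\le\sqrt{2KT\ln A}+28\sqrt{KT}$;
\item $R^*_{\SubG}$ and $R^*_{\Bdd}$ are both $\Theta\big(\min\{T,\sqrt{KT\ln A}\}\big)$, with absolute constants.
\end{enumerate}
\end{theorem}

\section{Regret Minimization in Sleeping Semi-Bandits}
\label{sec:semi}

In a \emph{sleeping semi-bandit}, the adversary reveals in round $t$ a nonempty family $\mathcal S_t$ of subsets of $[K]$, each of size at most $m$. The learner chooses $H_t\in\mathcal S_t$. A reward vector is then drawn, independently of the past, from a fixed distribution whose marginals belong to $\SubG$. Its coordinates may be dependent. The learner observes the coordinates in $H_t$ and earns their sum. The regret is
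\[
\E\sum_{t=1}^T\Big(\max_{H\in\mathcal S_t}\sum_{i\in H}\mu_i-\sum_{i\in H_t}\mu_i\Big).
\]

\begin{theorem}
\label{thm:semi}
Let $K/m\ge2$ be an integer. For every $T\ge1$, the minimax regret of sleeping semi-bandits is
\[
m\,\Phi_1(K/m,\,T,\,K/m)\ \pm\ O(\sqrt{mKT}).
\]
\end{theorem}

The lower bound replaces each arm by $m$ identical copies, as in \cite{KWAS15}. For the upper bound, a boost to one arm need not change the chosen set, so we use a deterministic index in the style of MOSS \cite{AB09}. This algorithm does use the horizon. Let $n=mT/K$ and $b=\sqrt{2\ln(K/m)}$. An arm that has been observed $N\ge1$ times has index
\begin{equation}\label{eq:semi-index}
U_i=\min\{1,\ \hmu_{i,N}+\beta(N)\},\qquad\text{where }\ \beta(N)=\frac{b+2+(n/N)^{1/4}}{\sqrt N}.
\end{equation}
An arm that has not been observed has index $1$. The learner chooses a set in $\mathcal S_t$ with the largest total index. With this value of $b$, all $K$ arms together are seriously underestimated only about as much as $m$ fixed arms would be with $b=0$. The proof is in Appendix~\ref{app:semi}.

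\section{Conclusion and Future Work}

We determined the minimax regret of stochastic sleeping bandits under adaptive availability. The factor $\sqrt{\log T}$ in the bound for UCB can be replaced by $\sqrt{\log A}$ and by nothing smaller, and the leading constant is $\sqrt8$ for unit noise.

Some questions remain. Our additive error is $O(\sqrt{KT})$, so we do not obtain the leading constant when $A$ is fixed. We also do not know whether one algorithm can have regret $O(\sqrt{KT})$ on every fixed schedule and $O(\sqrt{KT\log K})$ on every adaptive one. Finally, our semi-bandit lower bound uses dependent coordinates, and the answer may differ when they are independent.

\appendix

\section{Technical Preliminaries}
\label{app:prelim}

We use two standard results.

\begin{proposition}[Maximal Hoeffding inequality]
\label{pro:maximal}
Let $Y_1,Y_2,\dots$ be independent, centered and $\sigma$-sub-Gaussian. For all $u\ge1$ and $z>0$,
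\[
\Pr\Big(\max_{1\le N\le u}(Y_1+\dots+Y_N)\ge z\Big)\le\exp\Big(-\frac{z^2}{2\sigma^2u}\Big).
\]
\end{proposition}

\begin{proposition}[{\cite[Theorem 5.1 and its proof]{ACFS02}}]
\label{pro:classical}
For all $k\ge2$ and $\tau\ge1$, there is a distribution over $k$-armed Bernoulli instances on which every learner, with all arms awake for $\tau$ rounds, has expected regret at least $c\min\{\tau,\sqrt{k\tau}\}$.
\end{proposition}

Comparing the sum with an integral shows that, for every $n>0$,
\begin{equation}\label{eq:gamma}
\sum_{N\ge1}\frac{e^{-N/(2n)}}{\sqrt N}\le\sqrt{2\pi n}.
\end{equation}
The next lemma is used for both of our algorithms.

\begin{lemma}
\label{lem:sums}
Let $n>0$, and let $T_1,\dots,T_K$ be random nonnegative integers with $\sum_iT_i\le Kn$.
\begin{enumerate}
\item If $f\ge0$ is nonincreasing, then $\sum_i\sum_{N=1}^{T_i}f(N)\le K\int_0^nf(x)\,dx$.
\item For each $i$, let $\hmu_{i,N}$ be the running averages of an i.i.d.\ $\sigma$-sub-Gaussian sequence with mean $\mu_i$. However the $T_i$ depend on these sequences,
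\[
\E\sum_i\sum_{N=1}^{T_i}(\hmu_{i,N}-\mu_i)_+\le(1+\pi)\sigma K\sqrt n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first sum is at most $\sum_i\int_0^{T_i}f$, and the map $u\mapsto\int_0^uf$ is concave and nondecreasing. This proves the first part. For the second part, let $\eps=\sigma/\sqrt n$. By Proposition~\ref{pro:maximal},
\[
\E(\hmu_{i,N}-\mu_i-\eps)_+\le\int_0^\infty e^{-N(\eps+x)^2/(2\sigma^2)}dx\le\sigma\sqrt{\frac\pi{2N}}\;e^{-N/(2n)}.
\]
By \eqref{eq:gamma}, these terms sum to at most $\pi\sigma K\sqrt n$ over all $i$ and all $N\ge1$. The shifts by $\eps$ contribute at most $Kn\eps=\sigma K\sqrt n$.
\end{proof}

\section{The Complete Details for Results in Section~\ref{sec:upper}}

\subsection{The analysis of Theorem~\ref{thm:upper} and Algorithm~\ref{alg:boost}}
\label{app:upper}

We may assume that each arm has an i.i.d.\ sequence of rewards drawn in advance, and that its $N$-th pull reveals the $N$-th entry. We also draw $Z_t$ in every round, whether or not it is used. Let $\mathcal F_t$ be generated by all the reward sequences, the adversary's randomness, and the learner's randomness before round $t$. Then $S_t$ and the counts $N_i(t)$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the pair $(J_t,Z_t)$ has the law stated in the algorithm.

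Label the arms so that $\mu_1\ge\dots\ge\mu_K$, and let $i_t=\min S_t$. This is a best awake arm, and $i_t\le K-|S_t|+1$. Let $n=T/K$, so that $K\sqrt n=\sqrt{KT}$.

Call a round \emph{regular} if every awake arm has been pulled before. There are at most $\min\{K,T\}\le\sqrt{KT}$ other rounds, and each has regret at most $1$. In the rest of this subsection, $\sum_t$ ranges over the regular rounds. In such a round, let
\[
V_t=\max_{i\in S_t}\Big(\hmu_{i,N_i(t)}+\frac{\sigma b_t}{\sqrt{N_i(t)}}\Big)
\]
be the largest index before the boost. Note that $V_t$ is $\mathcal F_t$-measurable. The following lemma bounds the cost of underestimation.

\begin{lemma}
\label{lem:pessimism}
$\E\sum_t(\mu_{i_t}-V_t)_+\le14.1\,\sigma\sqrt{KT}$.
\end{lemma}

\begin{proof}
Let $\eps=\sigma/\sqrt n$. Since $\eps T=\sigma\sqrt{KT}$, it suffices to bound $\E\sum_t(\mu_{i_t}-\eps-V_t)_+$ by $13.1\,\sigma\sqrt{KT}$. For an arm $i$ and integers $N,b\ge1$, define
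\[
w_{i,N,b}=\frac{\sqrt N(\mu_i-\hmu_{i,N})}\sigma-b-\sqrt{\frac Nn},\qquad\alpha_b=e^{(b-1)^2/2},\qquad L_{i,b}=\alpha_b+K\,\ind\{i\le\alpha_b\}.
\]
If $b_t=b$, then $a_t\le\alpha_b$. In that case $|S_t|\le\alpha_b$ or $i_t\le\alpha_b$. Hence
\begin{equation}\label{eq:wait}
|S_t|\le L_{i_t,b_t},\qquad\text{and}\qquad\sum_{i=1}^KL_{i,b}\le2K\alpha_b\quad\text{for every }b.
\end{equation}

\emph{Step 1: charging rounds to pulls.} Consider a regular round with $V_t<\mu_{i_t}-\eps$. Write $i=i_t$, $N=N_i(t)$, $b=b_t$ and $w=w_{i,N,b}$. Since $V_t$ is at least the unboosted index of arm $i$,
\[
0<\mu_i-\eps-V_t\le\frac{\sigma w}{\sqrt N}.
\]
If $J_t=i$ and $Z_t\ge w$, then the index of arm $i$ is at least $\mu_i-\eps$. All other indices are at most $V_t$, so arm $i$ is pulled. By \eqref{eq:wait}, this shows that $\Pr(I_t=i\mid\mathcal F_t)\ge e^{-w}/L_{i,b}$. Therefore
\[
\mu_i-\eps-V_t\ \le\ \E\Big[\ind\{I_t=i\}\,L_{i,b}\,\frac{\sigma we^w}{\sqrt N}\ \Big|\ \mathcal F_t\Big].
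\]
For each pair $(i,N)$, at most one round has $I_t=i$ and $N_i(t)=N$. Summing over the rounds, and then allowing every value of $b$, gives
\begin{equation}\label{eq:charge}
\E\sum_t(\mu_{i_t}-\eps-V_t)_+\le\sigma\sum_{b\ge1}\sum_{i=1}^K\sum_{N\ge1}\frac{L_{i,b}}{\sqrt N}\ \E\big[(w_{i,N,b})_+\,e^{w_{i,N,b}}\big].
\end{equation}
The right side no longer depends on the adversary.

\emph{Step 2: the moment bound.} Write $w=w_{i,N,b}=Y-z$, where $Y$ is centered and $1$-sub-Gaussian, and $z=b+\sqrt{N/n}$. For $w>0$ we have $w\le e^{w-1}$. Thus $w_+e^w\le e^{(z+2)w-1}$ for all real $w$, and
\[
\E[w_+e^w]\le\exp\Big(\frac{(z+2)^2}2-z(z+2)-1\Big)=e^{1-z^2/2}\le e^{1-b^2/2}\,e^{-N/(2n)}.
\]
By \eqref{eq:gamma} and \eqref{eq:wait}, the right side of \eqref{eq:charge} is at most
\[
2\sigma K\sqrt{2\pi n}\sum_{b\ge1}\alpha_b\,e^{1-b^2/2}=2\sqrt{2\pi}\,\sigma\sqrt{KT}\sum_{b\ge1}e^{3/2-b}=\frac{2\sqrt{2\pi}\,e^{3/2}}{e-1}\,\sigma\sqrt{KT}\le13.1\,\sigma\sqrt{KT}.\qedhere
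\]
\end{proof}

\begin{proof}[\textbf{Finalizing the proof of Theorem~\ref{thm:upper}}]
In a regular round, write $N_t=N_{I_t}(t)$. Under either class of adversaries we have $a_t\le A$, so $b_t\le\sqrt{2\ln A}+2$. The index of the pulled arm is at least $V_t$, and the regret of a round is at most $1$. Hence
\begin{equation}\label{eq:decomp}
\mu_{i_t}-\mu_{I_t}\le\min\Big\{1,\sigma\sqrt{\frac{2\ln A}{N_t}}\Big\}+\frac{2\sigma}{\sqrt{N_t}}+\frac{\sigma Z_t}{\sqrt{N_t}}+(\hmu_{I_t,N_t}-\mu_{I_t})_++(\mu_{i_t}-V_t)_+.
\end{equation}
The pairs $(I_t,N_t)$ are distinct, so we can apply Lemma~\ref{lem:sums} with $T_i$ equal to the total number of pulls of arm $i$. The first term sums to at most
\[
K\int_0^n\min\Big\{1,\sigma\sqrt{\frac{2\ln A}x}\Big\}dx=\Phi_\sigma(K,T,A).
\]
The second term sums to at most $4\sigma\sqrt{KT}$. The fourth has expected sum at most $4.2\,\sigma\sqrt{KT}$.

In the third term, $N_t$ depends on $Z_t$, so we use H\"older's inequality. Lemma~\ref{lem:sums} gives $\sum_tN_t^{-3/4}\le4Kn^{1/4}$, and $\E Z_t^3=6$. Thus
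\[
\E\sum_t\frac{Z_t}{\sqrt{N_t}}\le\E\Big[\Big(\sum_{t=1}^TZ_t^3\Big)^{1/3}\Big]\big(4Kn^{1/4}\big)^{2/3}\le96^{1/3}\sqrt{KT}\le4.6\sqrt{KT}.
\]
Lemma~\ref{lem:pessimism} bounds the last term. Adding the rounds that are not regular, and using $\sigma\le1$, we obtain
\[
R_T\le\Phi_\sigma(K,T,A)+(1+4+4.6+4.2+14.1)\sqrt{KT}\le\Phi_\sigma(K,T,A)+28\sqrt{KT}.\qedhere
\]
\end{proof}

\subsection{The analysis of Theorem~\ref{thm:minimax}}
\label{app:minimax}

\begin{proof}
All the upper bounds follow from Theorem~\ref{thm:upper}, equation~\eqref{eq:phi} and the trivial bound $R_T\le T$. We prove the lower bounds. Let $\lambda=\ln A$, and enlarge $A_0$ so that the factor in Theorem~\ref{thm:lower} is at least $\frac12$.

\emph{Parts 1 and 2.} If $T<K$ or $A<A_0$, the claimed lower bounds are nonpositive once $C$ is large enough. Otherwise Theorem~\ref{thm:lower} applies. For both ladders its integral is at most $\sqrt{8KT\lambda}$, so the factor $1-C\ln\lambda/\lambda$ loses only $O(\sqrt{KT})$.

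For the Gaussian ladder, the integral equals $\Phi_1(K,T,A)$, which proves part 1. For the Bernoulli ladder, the substitution $t=K\lambda u$ gives
\[
\sqrt{2KT\lambda}-\int_0^Tg\Big(\frac{K\lambda}t\Big)dt=K\lambda\int_0^{T/(K\lambda)}\Big(\frac1{\sqrt{2u}}-g\Big(\frac1u\Big)\Big)du.
\]
The last integrand lies between $0$ and $(2u)^{-1/2}$, and it is $O(u^{-3/2})$ as $u\to\infty$. So the right side is $O(K\lambda)$, which proves part 2.

\emph{Part 3.} Since $\Bdd\subseteq\SubG$, it suffices to use Bernoulli rewards. If $T\ge K$ and $A\ge A_0$, Theorem~\ref{thm:lower} gives
\[
R^*_{\Bdd}\ge\tfrac12\,T\,g(K\lambda/T)\ge\tfrac12\,g(1)\min\{T,\sqrt{KT\lambda}\}.
\]
In the remaining cases it is enough to prove $R^*_{\Bdd}=\Omega(\min\{T,\sqrt{KT}\})$. For $\Asleep(A)$, keep all arms awake and apply Proposition~\ref{pro:classical}. For $\Awake(A)$, form $q=\lfloor K/2\rfloor\ge K/3$ disjoint pairs of arms and divide the rounds among them as evenly as possible. Apply Proposition~\ref{pro:classical} independently to each pair that receives a round. The total regret is at least $cT$ if $T\le q$, and at least $cq\sqrt{T/(2q)}$ otherwise.
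\end{proof}

\section{The Complete Details for Results in Section~\ref{sec:semi}}
\label{app:semi}

We first bound the largest amount by which the index \eqref{eq:semi-index} ever falls below the mean of its arm.

\begin{lemma}
\label{lem:deficit}
Let $n>0$ and $b\ge0$, and define $\beta$ as in \eqref{eq:semi-index}. Let $Y_1,Y_2,\dots$ be independent, centered and $1$-sub-Gaussian, with partial sums $M_N$. Then $\Delta=\sup_{N\ge1}\big(M_N/N-\beta(N)\big)$ satisfies
\[
\E\big(\Delta-n^{-1/2}\big)_+\le\frac{Ce^{-b^2/2}}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $\gamma=(b+2)/(b+1)\in(1,2]$. Cover $[1,\infty)$ by the intervals $[u,\gamma^2u)$ with $u=\gamma^{2j}$ and $j\ge0$. If $\Delta>x>0$, then some $N$ in one of these intervals satisfies
\[
M_N>(b+2)\sqrt N+(nN)^{1/4}+xN\ge\sqrt u\,(b+2+s),\qquad\text{where }s=(n/u)^{1/4}+x\sqrt u.
\]
We have $(b+2+s)/\gamma\ge b+1+s/2$. By Proposition~\ref{pro:maximal}, the probability of this event for a given $u$ is at most
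\[
\exp\Big(-\frac{(b+1+s/2)^2}2\Big)\le e^{-b^2/2-b}\exp\Big(-\frac{\sqrt{n/u}+x^2u}8\Big).
\]
Also, $\int_{n^{-1/2}}^\infty e^{-x^2u/8}dx\le e^{-u/(8n)}\sqrt{2\pi/u}$. Integrating over $x$ and summing over the intervals gives
\[
\E\big(\Delta-n^{-1/2}\big)_+\le\sqrt{\frac{2\pi}n}\;e^{-b^2/2-b}\sum_{j\ge0}f\Big(\frac{\gamma^{2j}}n\Big),\qquad\text{where }f(v)=\frac1{\sqrt v}\exp\Big(-\frac{v^{-1/2}+v}8\Big).
\]
Since $\ln\gamma\ge1/(b+2)$, each range $[e^\ell,e^{\ell+1})$ with $\ell\in\mathbb Z$ contains at most $b+2$ of the points $\gamma^{2j}/n$. The suprema of $f$ over these ranges have a finite sum, and $(b+2)e^{-b}\le2$. This proves the lemma.
\end{proof}

\begin{proof}[\textbf{Finalizing the proof of Theorem~\ref{thm:semi}}]
\emph{The lower bound.} Split the arms into $K/m$ groups of size $m$. Let the arms of a group share the same reward in each round, and let the available actions be whole groups. This is an unrestricted sleeping bandit with $K/m$ arms, with its regret multiplied by $m$. Part 1 of Theorem~\ref{thm:minimax} gives the bound, since $m\sqrt{(K/m)T}=\sqrt{mKT}$.

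\emph{The upper bound.} Recall that $n=mT/K$ and $e^{-b^2/2}=m/K$. Thus $K\sqrt n=mT/\sqrt n=\sqrt{mKT}$. The decision to observe an arm is made before the rewards of that round are drawn. So the successive observations of each arm, extended by fresh samples, form an i.i.d.\ sequence. We will not use independence between arms.

Let $\Delta_i=\sup_{N\ge1}(\mu_i-\hmu_{i,N}-\beta(N))$. Let $H_t^*$ be a best set in $\mathcal S_t$, and let $U_i(t)$ be the index of arm $i$ in round $t$. Since $H_t$ maximizes the total index, the regret in round $t$ is at most
\begin{equation}\label{eq:semi-decomp}
\sum_{i\in H_t^*}\big(\mu_i-U_i(t)\big)+\sum_{i\in H_t}\big(U_i(t)-\mu_i\big).
\end{equation}

As $\mu_i\le1$, we always have $\mu_i-U_i(t)\le(\Delta_i)_+$. Whichever set $H_t^*$ is, the first sum is therefore at most $m/\sqrt n+\sum_{i=1}^K(\Delta_i-n^{-1/2})_+$. By Lemma~\ref{lem:deficit}, its expectation is $O(m/\sqrt n)$. The total over all rounds is $O(\sqrt{mKT})$.

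In the second sum, first observations contribute at most $\min\{K,mT\}\le\sqrt{mKT}$ in total. An arm that has been observed $N\ge1$ times contributes at most
\[
\min\Big\{1,\frac b{\sqrt N}\Big\}+\frac2{\sqrt N}+\frac{n^{1/4}}{N^{3/4}}+(\hmu_{i,N}-\mu_i)_+.
\]
There are at most $mT=Kn$ observations. By Lemma~\ref{lem:sums}, the expected total of these terms is at most
\[
K\int_0^n\min\Big\{1,\frac b{\sqrt x}\Big\}dx+(4+4+1+\pi)K\sqrt n=m\,\Phi_1(K/m,T,K/m)+O(\sqrt{mKT}).\qedhere
\]
\end{proof}

\begin{remark}[Schedules fixed in advance]
\label{rem:oblivious}
If the families $\mathcal S_t$ are fixed before the game, then $H_t^*$ is not random. The first sum in \eqref{eq:semi-decomp} then has expectation at most $\sum_{i\in H_t^*}\E(\Delta_i)_+=O(m/\sqrt n)$, even with $b=0$. The regret with $b=0$ is thus $O(\sqrt{mKT})$. For $m=1$ this is the argument behind MOSS \cite{AB09}. It shows that the logarithmic factors in Theorems~\ref{thm:minimax} and~\ref{thm:semi} come entirely from the dependence of availability on the past.
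\end{remark}

\end{document}
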